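# A short proof of Fattorini's Kuhn–Tucker theorem, with an application to semilinear parabolic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Fattorini's multiplier rule for suboptimal sequences on a complete metric space, with a closed target in an arbitrary Banach space. It uses Ekeland's principle, the triangle inequality and one separation from a unit ball. The rule concerns convex sets of variations and semicontinuous data. Nontriviality of the limit multiplier requires an interior point condition and bounded cost variations. We also prove the maximum principle for semilinear parabolic equations, for three classes of targets; the most general one requires continuity of the state derivative. Examples show where the original statements need correction.

## 1. Introduction

Consider the control system

$$y'(t)=Ay(t)+F_1(t,y(t),u(t)),\qquad y(0)=y^0,\qquad u(t)\in U, \tag{1.1}$$

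in a Banach space $E$, with cost $y_0(T,u)=\int_0^T F_0(t,y(t,u),u(t))\,dt$ and target condition $y(T,u)\in Y$. Measure the distance between controls by

$$d(u,v)=\operatorname{meas}\{t:u(t)\ne v(t)\}, \tag{1.2}$$

and put $f_0(u)=y_0(T,u)$, $f(u)=y(T,u)$. We obtain an instance of the following problem on a metric space $V$:

$$\text{minimize } f_0(u)\quad\text{subject to } f(u)\in Y. \tag{1.3}$$

The main theorem of Fattorini's paper [FA], Theorem 2.1 there, is a Kuhn–Tucker rule for approximate solutions of (1.3) in any Banach space. It extends work of Fattorini and Frankowska [FF] in Hilbert spaces and of Frankowska [FR1], [FR2] in Banach spaces. The proofs are deferred to [FA1]; see also [FA2].

The difficulty is to find one multiplier that serves a whole convex set of variations. Penalty proofs differentiate a norm or a distance function. They therefore assume smoothness ([FR1], [LY], [LLZZ]), or need a further argument to select one subgradient for all variations. Another route first proves an open mapping theorem and then negates its hypothesis ([FR2]; see [I, §8.2.1]).

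Our proof needs no derivative of the penalty, no selection of subgradients and no open mapping theorem. At an Ekeland point, the triangle inequality shows that a suitable translate of the set of variations misses the open unit ball of the penalty. The separating functional is the multiplier, and the shape of the ball gives its normalization and sign. The same lemma covers the time optimal problem. It also makes the multiplier independent of the parameter $\rho$ in [FA].

The complete proof is in §2. Sections 3–5 treat the parabolic application. Section 6 explains the corrections made to the printed statements.

## 2. The Kuhn–Tucker theorem

Let $g$ map a subset of $V$ into a Banach space, and let $u$ be in its domain. A vector $\xi$ is a *variation* of $g$ at $u$, written $\xi\in\partial g(u)$, if there are $h_k\to0+$ and $u_k$ with

$$d(u_k,u)\le h_k,\qquad g(u_k)=g(u)+h_k\xi+o(h_k).$$

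We write $C_Y(y)$ for Clarke's tangent cone [C]. It is a convex cone, and for each $w\in C_Y(y)$ and each sequence $h_k\to0+$ there are $y_k\in Y$ with $y_k=y+h_kw+o(h_k)$. The set $\liminf D_n$ consists of the points whose distance to $D_n$ tends to zero. A superscript $^-$ denotes the negative polar.

Scalar functions are given the value $+\infty$ off their domains. We assume:

(a) $V$ is complete.

(b) $Y$ is closed.

(c) $|f(\cdot)-y|$ is lower semicontinuous for each $y\in E$.

For the cost we assume one of the following:

(d) $f_0$ is lower semicontinuous.

(d′) $|f_0(\cdot)-t|$ is lower semicontinuous for each $t\in\mathbb R$.

The form printed in [FA] is (d′). It implies (d) unless $f_0\to-\infty$ along some convergent sequence.

Let $m$ be the minimum in (1.3). A sequence $\{u^n\}$ is *suboptimal*, with *associated sequence* $\{y^n\}\subset Y$, if

$$\limsup f_0(u^n)\le m,\qquad |f(u^n)-y^n|\to0 .$$

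**Theorem 2.1.** *Assume (a)–(d), and let $\{u^n\}$, $\{y^n\}$ be as above. There are $\delta_n\to0+$, $\tilde u^n\in V$ and $\tilde y^n\in Y$ with*

$$d(u^n,\tilde u^n)+|y^n-\tilde y^n|\le\delta_n$$

*and the following property. For any convex sets $D_n\subset\partial(f_0,f)(\tilde u^n)$ there are $(\mu_n,z_n)\in\mathbb R\times E^*$ such that*

$$\max(|\mu_n|,|z_n|)=1,\qquad \mu_n\ge0, \tag{2.1}$$

$$\mu_n\eta+\langle z_n,\xi-w\rangle\ge-\delta_n(1+|w|)\qquad\big((\eta,\xi)\in D_n,\ w\in C_Y(\tilde y^n)\big). \tag{2.2}$$

*Every weak\* limit point $(\mu,z)$ of $\{(\mu_n,z_n)\}$ satisfies $\mu\ge0$ and*

$$\mu\eta+\langle z,\xi\rangle\ge0\quad\big((\eta,\xi)\in\liminf D_n\big),\qquad z\in\big(\liminf C_Y(\tilde y^n)\big)^-. \tag{2.3}$$

*Under (d′) instead of (d), all of this holds with $\mu_n\ge-\delta_n$ in place of $\mu_n\ge0$.*

For $|w|\le\rho$, (2.2) gives the bound $-\delta_n(1+\rho)$ of [FA]. Under (d′) alone, $\mu_n\ge0$ cannot always be achieved (§6).

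We use Ekeland's principle [E] in this form. If $\Phi\ge0$ is lower semicontinuous on a complete metric space and $\Phi(a)\le\delta^2$ with $\delta>0$, there is $\tilde a$ with $d(a,\tilde a)\le\delta$ and $\Phi\ge\Phi(\tilde a)-\delta\,d(\cdot,\tilde a)$ everywhere.

**Lemma 2.2.** *Let $V$ be complete, $Z$ a closed subset of a Banach space $X$, $p\ge0$ a continuous sublinear function on $X$, and $g$ a map from a subset of $V$ into $X$. Suppose that $\Phi(u,y)=p(g(u)-y)$ is lower semicontinuous and never zero on $V\times Z$, and that $\Phi(u,y)\le\delta^2$ at a given point, where $\delta>0$.*

*Then there is $(\tilde u,\tilde y)\in V\times Z$ with $d(u,\tilde u)+|y-\tilde y|\le\delta$ such that each convex $D\subset\partial g(\tilde u)$ admits $\ell\in X^*$ with*

$$\sup_{p<1}\ell=1,\qquad \ell(\xi)\ge-\delta\quad(\xi\in D),\qquad \ell(w)\le\delta|w|\quad(w\in C_Z(\tilde y)). \tag{2.4}$$

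*Proof.* Take $(\tilde u,\tilde y)$ from Ekeland's principle, and write $g(\tilde u)-\tilde y=re$ with $r>0$ and $p(e)=1$. Let $\xi\in\partial g(\tilde u)$ and $w\in C_Z(\tilde y)$, with sequences $h_k,u_k,y_k$ as in the definitions. For any $R>0$,

$$g(u_k)-y_k=(r-Rh_k)e+h_k(Re+\xi-w)+o(h_k).$$

For large $k$, Ekeland's inequality and the triangle inequality for $p$ give

$$r-\delta h_k(1+|w|)-o(h_k)\le\Phi(u_k,y_k)\le r-Rh_k+h_k\,p(Re+\xi-w)+o(h_k).$$

Hence

$$p(Re+\xi-w)\ge R-\delta(1+|w|). \tag{2.5}$$

We may assume $D$ nonempty, since $0$ is a variation. By (2.5), the convex set

$$W=\{Re+\xi-w:\ \xi\in D,\ w\in C_Z(\tilde y),\ R\ge1+\delta(1+|w|)\}$$

misses the open convex neighborhood $\{p<1\}$ of $0$. The Hahn–Banach theorem gives $\ell$ with $\sup_{p<1}\ell=1\le\inf_W\ell$. Since $\ell(e)\le1$, the choice $R=1+\delta(1+|w|)$ yields

$$\ell(\xi-w)\ge1-R=-\delta(1+|w|).$$

Taking $w=0$ gives the first inequality in (2.4). Replacing $w$ by $tw$ and letting $t\to\infty$ gives the second. ∎

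*Proof of Theorem 2.1.* Give $X=\mathbb R\times E$ the sum norm. Apply the lemma at $(u^n,(0,y^n))$ with

$$g=(f_0-m+1/n,\ f),\qquad Z=\{0\}\times Y,\qquad p(t,x)=t^++|x|,$$

$$\delta_n^2=(f_0(u^n)-m+1/n)^++|f(u^n)-y^n|\to0 .$$

The function $\Phi$ is lower semicontinuous in $u$ and uniformly Lipschitz in $y$, hence jointly lower semicontinuous. A zero of $\Phi$ would give a feasible point of cost below $m$.

For $\ell=(\mu_n,z_n)$, the condition $\sup_{p<1}\ell=1$ is exactly (2.1). The inequalities in (2.4) give (2.2). They also give (2.3) in the limit, since the functionals are uniformly bounded.

Under (d′), use $p(t,x)=|t|+|x|$ and $Z=(-\infty,0]\times Y$. Start at the point of $Z$ with coordinates $\min(0,f_0(u^n)-m+1/n)$ and $y^n$. The same $\delta_n$ works, and the tangent vector $(-1,0)$ gives $\mu_n\ge-\delta_n$. ∎

The limit multiplier could be zero. The following criterion excludes this by the usual argument. Here $\Pi$ is the projection of $\mathbb R\times E$ onto $E$.

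**Theorem 2.3.** *In Theorem 2.1, suppose that $|\eta|\le M$ for all $(\eta,\xi)\in\bigcup D_n$. Suppose also that, for some $\rho>0$ and some compact $Q\subset E$, the sets*

$$\overline{\Pi(D_n)-C_Y(\tilde y^n)\cap B(0,\rho)+Q} \tag{2.6}$$

*contain a common ball $B(a,r)$, $r>0$. Then no limit point $(\mu,z)$ is zero.*

*Proof.* Minimize $z_n$ over that ball and use (2.2):

$$r|z_n|\le\langle z_n,a\rangle+\max_{q\in Q}|\langle z_n,q\rangle|+M|\mu_n|+\delta_n(1+\rho).$$

A bounded weak\* convergent net converges uniformly on compact sets. So along a subnet with $(\mu_n,z_n)\to0$ weak\*, we would have $|z_n|\to0$, contradicting (2.1). ∎

The abstract time optimal problem has no cost component.

**Theorem 2.4.** *Let $V_n$ be complete, let $Y$ be closed, and let $f_n:V_n\to E$ satisfy (c) and take no value in $Y$. Suppose $y^n\in Y$ and $\varepsilon_n=|f_n(u^n)-y^n|\to0$. Then the conclusions of Theorem 2.1 hold for convex $D_n\subset\partial f_n(\tilde u^n)$, with $\mu_n=0$ and $\delta_n=\varepsilon_n^{1/2}$. If the sets (2.6), with $D_n$ for $\Pi(D_n)$, contain a common ball, then $z\ne0$.*

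*Proof.* Apply Lemma 2.2 with $g=f_n$, $Z=Y$ and $p=|\cdot|$. Then use the proof of Theorem 2.3. ∎

Two supplements stated in [FA] also follow from (2.5).

*Smooth norms.* Suppose the norm of $E$ is Gâteaux differentiable off $0$. In the proof of Theorem 2.1, replace the sum defining $p$ by the square root of the sum of squares. Then $p$ is Gâteaux differentiable at $e$. Letting $R\to\infty$ in (2.5) shows that $\ell=p'(e)$ serves all variations at once. Thus $D_n$ may be the whole variation set or its closed convex hull. Restoring the normalization (2.1) costs a factor $\sqrt2$ in $\delta_n$. In Theorem 2.4 no change of $p$ is needed.

*Normal cones.* If $y^n\to\bar y$, we can arrange that $z\in N_Y(\bar y)=C_Y(\bar y)^-$, without the Fréchet smoothness assumed in [FA]. Let $q(w)$ be Clarke's directional derivative of $\operatorname{dist}(\cdot,Z)$ at $\tilde y$. It is sublinear in $w$, upper semicontinuous in the base point, and zero on the tangent cone [C, Ch. 2].

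For any $w\in X$, choose $y_k\in Z$ within $h_kq(w)+o(h_k)$ of $\tilde y+h_kw$. The proof of the lemma goes through with $\delta|w|$ replaced by the sublinear function $\delta|w|+(1+\delta)q(w)$. This function therefore bounds $\ell$ from above. Upper semicontinuity gives $\langle z,w\rangle\le0$ on $C_Y(\bar y)$.

The penalty and its use with Ekeland's principle are not new; they come from [E], [C] and [FF]. That variations at an Ekeland point cannot lead too directly toward the target is the mechanism of Frankowska's open mapping principle [FR2] (see also [IZ]), the closest antecedent of Lemma 2.2. Our recollection is that [FA2] selects the subgradient by a minimax theorem, but we have not checked the full texts of [FA1], [FA2] or [FR2]. What we propose is the direct passage from (2.5) to (2.4).

## 3. Distributed parameter systems

As in [FA], let $\Omega$ be a bounded $C^2$ domain and $A$ a uniformly elliptic second order operator of class $C^2$, with a Dirichlet or variational boundary condition. It generates an analytic semigroup $S(t)$ in $E=C(\overline\Omega)$, or in $C_0(\overline\Omega)$ in the Dirichlet case. For $0\le\alpha<1$, let $E_\alpha$ be the domain of $(c-A)^\alpha$, with $c$ large.

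We use the following linear facts ([ST], [AM], [FA2, Ch. 7]). For $0<t\le T$, the semigroup extends to operators $S(t):L^\infty(\Omega)\to E_\alpha$. They are norm continuous in $t$ and have norm at most $Ct^{-\alpha}$. Their adjoints map $E_\alpha^*$ into $L^1(\Omega)$.

Fix $\alpha$ and $y^0\in E_\alpha$. Controls are the strongly, or the weakly, measurable functions with values in $U$. Either class is closed under patching on measurable sets. It is complete for (1.2), because a sequence with summable successive distances is eventually constant at almost every time.

The function $F=(F_0,F_1)$ maps $[0,T]\times E_\alpha\times U$ into $\mathbb R\times L^\infty(\Omega)$. Below, "weakly measurable" means measurable against $\mathbb R\times L^1(\Omega)$. The hypotheses of [FA] are:

(H1) $F(t,y(t),u(t))$ is weakly measurable for every continuous $y$ and every control $u$. For bounded $y$, $F$ is bounded uniformly in $t,u$.

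(H2) The Fréchet derivative $\partial_yF$ exists, and for bounded $y$ it is bounded uniformly in $t,u$.

In one case we also use:

(H3) $\partial_yF(t,y,u)\zeta$ is continuous in $y$ for fixed $t,u,\zeta$.

Combine cost and state into $x=(y_0,y)\in\mathbb R\times E_\alpha$, and regard $F$ as a function of $x$. For bounded weakly measurable $g=(g_0,g_1)$, put

$$(S*g)(t)=\int_0^t\big(g_0(s),\,S(t-s)g_1(s)\big)\,ds .$$

This is a Bochner integral. Indeed, $S(\varepsilon)g_1(\cdot)$ is strongly measurable because $E$ is separable and normed by $L^1(\Omega)$, and the semigroup law does the rest. The function $S*g$ is continuous, and $|S*g|\le C\,k*|g|$ with $k(t)=t^{-\alpha}$.

Suppressing the time variable, the system reads

$$x=x^0+S*F(x,u),\qquad x^0(t)=(0,S(t)y^0).$$

We use the singular Gronwall inequality [H, Lemma 7.1.1]: for bounded measurable $a,b\ge0$,

$$a\le b+c\,k*a\quad\Longrightarrow\quad a\le b+C\,k*b, \tag{3.1}$$

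where $C$ depends only on $c,\alpha,T$. We write $\|\cdot\|$ for the supremum norm in time.

**Lemma 3.1.** *Assume (H1) and (H2), and let $\bar u$ have a trajectory $\bar x$ on $[0,T]$. There is $\theta>0$ such that every $u\in V=B(\bar u,\theta)$ has a unique trajectory on $[0,T]$, with $\|x(\cdot,u)-\bar x\|\le1$. For every continuous $\psi$ with $\|\psi-\bar x\|\le2$,*

$$|x(\cdot,u)-\psi|\le b+C\,k*b,\qquad b=|x^0+S*F(\psi,u)-\psi|. \tag{3.2}$$

*In particular, $\|x(\cdot,u)-x(\cdot,v)\|\le C\,d(u,v)^{1-\alpha}$ for $u,v\in V$.*

*Proof.* Since $F$ is Lipschitz on bounded sets, Picard iteration gives a unique solution, which continues while it stays bounded. On any initial interval where $|x(\cdot,u)-\bar x|\le1$, subtraction and (3.1) give (3.2).

If $\psi$ is the trajectory of $v$, then $b\le C\,k*1_{\{u\ne v\}}\le C\,d(u,v)^{1-\alpha}$. Take $v=\bar u$ and $\theta$ small. The bound $1$ then improves to $1/2$, so the interval extends to $[0,T]$. ∎

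## 4. Convex sets of variations

Let $d(u,\bar u)<\theta$, $x=x(\cdot,u)$ and $B=\partial_xF(x,u)$. For a control $v$, let $\xi(\cdot;u,v)$ be the solution of the linear equation

$$\xi=S*\big[B\xi+F(x,v)-F(x,u)\big]. \tag{4.1}$$

The term $B\xi$ is weakly measurable, being a limit of difference quotients. By (3.1), these solutions are uniformly bounded. Let $D(t,u)$ be the convex hull of all the vectors $\xi(t;u,v)$.

In place of the spikes of [FA] we use diffuse perturbations, an idea developed in [LY]. They require no Lebesgue points.

**Lemma 4.1.** *Assume (H1) and (H2). Fix $t\in[0,T]$ and controls $v_1,\dots,v_J$. For $\lambda$ in the unit simplex, put $\xi_\lambda=\sum\lambda_j\xi(\cdot;u,v_j)$. For small $h>0$ there are controls $u_{h,\lambda}$, continuous in $\lambda$, with*

$$d(u_{h,\lambda},u)\le hT,\qquad x(t,u_{h,\lambda})=x(t)+h\xi_\lambda(t)+o(h),$$

*uniformly in $\lambda$. Thus $T^{-1}D(t,u)$ consists of variations of $x(t,\cdot)$ at $u$.*

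*Proof.* Divide $[0,T]$ into $N$ equal cells. In each cell use $v_1,\dots,v_J$ in turn, for fractions $h\lambda_1,\dots,h\lambda_J$ of its length, and then use $u$. Call this control $u^N_\lambda$.

As $N\to\infty$, the indicator of the set allotted to $v_j$ converges weak\* to $h\lambda_j$. By approximation with step functions, this convergence holds against any Bochner integrable function.

Apply (3.2) to $u^N_\lambda$ and $\psi=x+h\xi_\lambda$. The defect $b$ converges boundedly and pointwise to $|S*G_{h,\lambda}|$, where

$$\begin{aligned}G_{h,\lambda}={}&F(\psi,u)-F(x,u)-hB\xi_\lambda\\&+h\sum_j\lambda_j\big[F(\psi,v_j)-F(x,v_j)-F(\psi,u)+F(x,u)\big].\end{aligned}$$

The second line is $O(h^2)$. By (H2), the functions $\omega_h=h^{-1}\sup_\lambda|G_{h,\lambda}|$ tend to zero boundedly and pointwise. Dominated convergence and $k*k\le Ck$ give

$$\limsup_{N\to\infty}|x(t,u^N_\lambda)-\psi(t)|\le Ch\,(k*\omega_h)(t)=o(h).$$

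Finally, $d(u^N_\lambda,u^N_{\lambda'})\le C|\lambda-\lambda'|$ independently of $N$. By Lemma 3.1 the errors are equicontinuous in $\lambda$. One large $N=N(h)$ therefore serves all $\lambda$, with an additional error of at most $h^2$. ∎

**Lemma 4.2.** *If (H3) also holds and $d(u^n,\bar u)\to0$, then $\xi(\cdot;u^n,v)\to\xi(\cdot;\bar u,v)$ uniformly, for every control $v$.*

*Proof.* Let $x_n,B_n$ correspond to $u^n$, and let $B,\xi$ correspond to $\bar u$. The difference $\Delta$ solves $\Delta=S*(B_n\Delta+g_n)$, where

$$g_n=(B_n-B)\xi+F(x_n,v)-F(\bar x,v)-F(x_n,u^n)+F(\bar x,\bar u).$$

The functions $|g_n|$ are uniformly bounded and tend to zero in measure. Hence $k*|g_n|\to0$ uniformly, and (3.1) applies. ∎

## 5. The maximum principle

Let $\bar u$ be optimal, and put $\bar y=y(T,\bar u)$. For $\mu\in\mathbb R$ and $z\in E^*$, the adjoint state solves

$$z(s)=S(T-s)^*z+\int_s^TS(\sigma-s)^*\big[\partial_yF_1(\sigma)^*z(\sigma)+\mu\,\partial_yF_0(\sigma)\big]\,d\sigma, \tag{5.1}$$

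with derivatives taken along the optimal pair. Successive approximation gives a unique bounded solution with values in $L^1(\Omega)$ for $s<T$. Measurability follows from Pettis' theorem. Put

$$H(s,v)=\mu F_0(s,y(s,\bar u),v)+\langle z(s),F_1(s,y(s,\bar u),v)\rangle .$$

We consider three cases. The first is the general criterion of [FA]; the other two are the concrete targets named there.

(i) $Y$ is closed and (H3) holds. The sets (2.6) contain a common ball for large $n$, when Theorem 2.1 is applied to $u^n=\bar u$, $y^n=\bar y$ with $D_n=T^{-1}D(T,\tilde u^n)$.

(ii) There is a nonempty open convex cone $\Gamma$ such that each $w\in\Gamma$ has an $\varepsilon>0$ with $\bar y+hw'\in Y$ whenever $0<h<\varepsilon$ and $|w'-w|<\varepsilon$. This includes convex sets with interior and sets satisfying an open cone condition.

(iii) Near $\bar y$, $Y$ is the zero set of a $C^1$ map $\varphi:E\to\mathbb R^q$ with $\varphi'(\bar y)$ surjective.

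**Theorem 5.1.** *Assume (H1), (H2) and one of (i)–(iii). There is $(\mu,z)\ne0$ with $\mu\ge0$ such that, for every control $v$,*

$$H(s,\bar u(s))\le H(s,v(s))\quad\text{for almost every }s. \tag{5.2}$$

*In cases (i) and (iii), $z\in N_Y(\bar y)$. In case (ii), $z\in\Gamma^-$.*

*If $U$ is separable in a topology for which each $F(t,y,\cdot)$ is continuous against $\mathbb R\times L^1(\Omega)$, then $H(s,\bar u(s))=\min_{v\in U}H(s,v)$ almost everywhere.*

*Proof.* We first find $(\mu,z)\ne0$, with the stated sign and transversality, that is nonnegative on $D=D(T,\bar u)$.

In case (i), Lemma 3.1 verifies the hypotheses of Theorem 2.1. Lemma 4.2 gives $T^{-1}D\subset\liminf D_n$. The cost variations are bounded, so Theorem 2.3 and the supplement on normal cones give the multiplier.

In case (ii), Lemma 4.1 and optimality show that $D$ misses the open convex cone $(-\infty,0)\times\Gamma$. Separate the two sets.

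In case (iii) we use the classical fixed point argument [P]. Put $\Psi(y_0,y)=(y_0-m,\varphi(y))$, with derivative $\Psi'$ at $\bar x(T)$. It suffices to show that $0$ is not interior to the convex set $\Psi'D+[0,\infty)\times\{0\}$. A supporting functional $(\mu,\nu)$ at $0$ then gives $z=\varphi'(\bar y)^*\nu$.

Suppose instead that this set contains a simplex around $0$. Interpolating between its vertices, we find finitely many controls and affine functions $\lambda(a)$ and $\sigma(a)\ge0$ such that

$$\Psi'\xi_{\lambda(a)}(T)+(\sigma(a),0)=a\qquad(|a|\le2\varepsilon)$$

for some $\varepsilon>0$. By Lemma 4.1, for small $h$ the continuous map

$$P(a)=h^{-1}\Psi\big(x(T,u_{h,\lambda(a)})\big)+(\sigma(a),0)$$

is uniformly within $\varepsilon/2$ of the identity. By Brouwer's theorem it takes the value $(-\varepsilon,0)$. The corresponding control reaches $Y$ at cost below $m$, a contradiction.

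Now fix $v$. Write $\xi(\cdot;\bar u,v)=(\eta,\zeta)$ and $(g_0,g_1)=F(\bar x,v)-F(\bar x,\bar u)$. Pair (5.1) with $\partial_yF_1\,\zeta+g_1$, integrate, and use Fubini's theorem and (4.1). The terms containing $\partial_yF_1$ cancel, leaving

$$\int_0^T\langle z(s),g_1(s)\rangle\,ds=\langle z,\zeta(T)\rangle+\mu\int_0^T\partial_yF_0(s)\zeta(s)\,ds .$$

Therefore

$$\int_0^T\big[H(s,v(s))-H(s,\bar u(s))\big]\,ds=\mu\eta(T)+\langle z,\zeta(T)\rangle\ge0 .$$

Apply this to the control equal to $v$ where the integrand is negative and to $\bar u$ elsewhere. This proves (5.2). For the last assertion, use constant controls from a countable dense subset of $U$. ∎

If $T$ is the least time in which $Y$ can be reached, the same conclusion holds with $\mu=0$.

- In case (i), use Theorem 2.4 with $f_n=y(t_n,\cdot)$ and $t_n\uparrow T$. Impose the ball condition with $D_n=T^{-1}\Pi D(t_n,\tilde u^n)$.
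- In case (ii), a point of $\Pi D\cap\Gamma$ would give a trajectory in the interior of $Y$ at time $T$, and hence in $Y$ earlier.
- In case (iii), omit the cost coordinate. The map $P$ stays within $\varepsilon$ of the identity when $T$ is decreased slightly, so it still has a zero.

## 6. Final remarks

We have departed from the printed statements of [FA] in five places. In each, an example shows that the printed version fails.

**1. Convex subsets.** Formula (2.5) of [FA] names the whole variation set where $D_n$ is intended. Take $V=E=\ell^\infty$, $f(u)=u$, $Y=\{0\}$ and $f_0(u)=-\limsup_j|u_j|$. At any $u$, let $\xi$ alternate between $\pm1$ along a subsequence realizing the upper limit, and vanish elsewhere. Both $(-1,\xi)$ and $(-1,-\xi)$ are variations. So (2.2) for all variations would force $\mu_n\le\delta_n$, and then $|z_n|\le2\delta_n$, contrary to (2.1).

**2. The sign under (d′).** Give $V=\mathbb R^2$ the maximum metric, and take $f(a,b)=b$ and $Y=\{0\}$. Let $f_0=\log a$ on $0<a\le b$, let $f_0(-1,0)=0$, and leave $f_0$ undefined elsewhere. Then (d′) holds and $u^n=(1/n,1/n)$ is suboptimal. At nearby points of the domain, $\{-1/a\}\times[-1,1]$ is a convex set of variations. Any functional satisfying (2.1) takes a value at most $-1$ on it.

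**3. Bounded cost variations.** Theorem 2.2 of [FA] omits the bound $M$. Take $V=\mathbb N\times\ell^2$, $f(n,x)=x$, $f_0(n,x)=nx_n$, $Y=\{0\}$ and $u^n=(n,0)$. The sets $D_n=\{(n\xi_n,\xi):|\xi|\le1\}$ all project onto the unit ball. But (2.2) says $|n\mu_ne_n+z_n|\le\delta_n$, so $(\mu_n,z_n)\to0$ weakly.

**4. Continuity of the derivative.** Lemma 4.3 of [FA] asserts convergence of variations without (H3). Consider $y'=y^2\sin(1/y)+u$ with $y(0)=0$ and $\bar u=0$; this can be realized by spatially constant solutions of a Neumann problem. Let $u^n=1$ until $y$ reaches $1/(2\pi2^n)$, and $u^n=0$ afterwards. The linearizations converge to $\xi'=-\xi$, whereas the linearization at $\bar u$ is $\xi'=0$. Our proofs in cases (ii) and (iii) do not use this convergence.

**5. The exceptional null set.** Let $U=\{e_s:0\le s\le T\}$ be an orthonormal family, with strongly measurable controls. Take $F_1=0$ and $Y=E$, and let $F_0(t,y,e_s)$ be $-1$ for $s=t$ and $0$ otherwise. Every control is essentially countably valued and has cost zero. Transversality forces $z=0$, and the pointwise minimum over $U$ fails almost everywhere. So the last assertion of Theorem 5.1 needs some hypothesis beyond (H1)–(H3).

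## References

[AM] H. AMANN, Dual semigroups and second order linear elliptic boundary value problems, Israel J. Math. 45 (1983) 225–254.

[C] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[E] I. EKELAND, Nonconvex minimization problems, Bull. Amer. Math. Soc. (N.S.) 1 (1979) 443–474.

[FA] H. O. FATTORINI, Optimal control problems for distributed parameter systems governed by semilinear parabolic equations in $L^1$ and $L^\infty$ spaces, in *Optimal Control of Partial Differential Equations*, Springer (1991).

[FA1] H. O. FATTORINI, Optimal control problems for distributed parameter systems in Banach spaces, Appl. Math. Optim. 28 (1993) 225–257.

[FA2] H. O. FATTORINI, *Infinite Dimensional Optimization and Control Theory*, Cambridge University Press (1999).

[FF] H. O. FATTORINI and H. FRANKOWSKA, Necessary conditions for infinite-dimensional control problems, Math. Control Signals Systems 4 (1991) 41–67.

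[FR1] H. FRANKOWSKA, A general multiplier rule for infinite dimensional optimization problems with constraints, IIASA Working Paper WP-88-052 (1988).

[FR2] H. FRANKOWSKA, Some inverse mapping theorems, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990) 183–234.

[H] D. HENRY, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer (1981).

[I] A. D. IOFFE, Metric regularity. Theory and applications – a survey, arXiv:1505.07920.

[IZ] M. IVANOV and N. ZLATEVA, On characterizations of metric regularity of multi-valued maps, arXiv:1811.08243.

[LLZZ] X. LIU, Q. LÜ, H. ZHANG and X. ZHANG, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

[LY] X. LI and J. YONG, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston (1995).

[P] L. S. PONTRYAGIN, V. G. BOLTYANSKII, R. V. GAMKRELIDZE and E. F. MISHCHENKO, *The Mathematical Theory of Optimal Processes*, Interscience, New York (1962).

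[ST] H. B. STEWART, Generation of analytic semigroups by strongly elliptic operators under general boundary conditions, Trans. Amer. Math. Soc. 259 (1980) 299–310.
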